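# A short proof of correctness for the max-min parents and children algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the theorem of Tsamardinos, Brown and Aliferis (2006) that Max-Min Parents and Children (*MMPC*) returns exactly the parents and children of its target when the distribution is faithful and the independence tests are correct. The original proof imports a characterization of adjacency that is usually derived from the completeness of $d$-separation. We replace it by a single coin toss, and settle each non-adjacent pair by one application of the Markov Condition. The hypotheses and the conclusion are unchanged. The proof uses neither $d$-separation nor any quoted result.

**Keywords** Bayesian networks · Local structure learning · Faithfulness

## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph whose missing edges stand for conditional independencies. Constraint-based methods learn the graph by testing for these independencies. Local methods do so one variable at a time, asking only which variables are adjacent to a given target.

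*MMPC* is a local method, and it supplies the skeleton for the Max-Min Hill-Climbing (*MMHC*) algorithm of Tsamardinos, Brown and Aliferis (2006), hereafter TBA. Its correctness is their Theorem 3, the one theorem that their paper proves rather than quotes. Their argument is brief, but it relies on a theorem of Spirtes, Glymour and Scheines (1993) to know that adjacent variables are dependent given every conditioning set. With faithfulness defined by entailment, as in TBA, this needs proof. The usual proof goes through the completeness of $d$-separation, which is much longer than the rest of the argument.

In this paper we prove the theorem from the definitions, using two observations.

1. *An edge is never dropped.* Toss a coin at its tail, copy the result to its head, and hold every other variable constant. This distribution satisfies the Markov Condition and makes the two endpoints dependent given every conditioning set at once.
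2. *A non-edge is always dropped.* One of its endpoints is a non-descendant of the other, and the parents of the other, which are never dropped, separate the two.

The ingredients are classical, and Section 4 gives their sources. Our contribution is a complete proof that needs nothing more. The theorem is stated in Section 3 and proved in Appendix A.

## 2. Background

Let $\mathcal V$ be a finite set of discrete variables. As usual (e.g., Meek, 1995), each has at least two possible values, and we label two of them 0 and 1.[^1] As in TBA, distributions need not be strictly positive.

For a directed acyclic graph (DAG) $\mathcal G$ on $\mathcal V$, we write $\mathbf{Pa}_T$ for the parents of $T$ and $\mathbf{PC}_T$ for its parents and children, that is, the variables *adjacent* to $T$. The *non-descendants* of $T$ are the other variables that no directed path from $T$ reaches.

**Definition 1.** For disjoint sets of variables $\mathbf X,\mathbf Y,\mathbf Z$, the *conditional independence* $Ind_P(\mathbf X;\mathbf Y\mid\mathbf Z)$ holds if

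$$P(\mathbf x,\mathbf y\mid\mathbf z)=P(\mathbf x\mid\mathbf z)\,P(\mathbf y\mid\mathbf z)$$

for all $\mathbf x,\mathbf y,\mathbf z$ with $P(\mathbf z)>0$.

The relation is symmetric in $\mathbf X$ and $\mathbf Y$. It holds trivially if either of them is constant or, more generally, a function of $\mathbf Z$.

**Definition 2.** The pair $\langle\mathcal G,P\rangle$ satisfies the *Markov Condition* if $Ind_P(\mathbf N;T\mid\mathbf{Pa}_T)$ holds for every variable $T$ and every set $\mathbf N$ of non-descendants of $T$ disjoint from $\mathbf{Pa}_T$.

**Definition 3.** An independence is *entailed* by $\mathcal G$ if it holds in every distribution $Q$ for which $\langle\mathcal G,Q\rangle$ satisfies the Markov Condition. A distribution $P$ is *faithful* to $\mathcal G$ if its independencies are exactly those entailed by $\mathcal G$.

This is Definition 6 of TBA, with the notion of entailment that they take from Neapolitan (2003). In particular, a faithful pair satisfies the Markov Condition.

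[^1]: The statement of the theorem already requires this convention. If $\mathcal V=\{X,T\}$ and $X$ had only one possible value, every distribution would be faithful both to $X\to T$ and to the empty graph, so it would not determine $\mathbf{PC}_T$.

## 3. The max-min parents and children algorithm

The algorithm sees the data $\mathcal D$ through a test $Ind(X;T\mid\mathbf S)$ and a measure of association $Assoc(X;T\mid\mathbf S)$. Put

$$MinAssoc(X;T\mid\mathbf Z)=\min_{\mathbf S\subseteq\mathbf Z}Assoc(X;T\mid\mathbf S).$$

### 3.1. $\overline{MMPC}$

The subroutine $\overline{MMPC}$ grows a candidate set **CPC** and then prunes it. We restate Algorithm 1 of TBA with the intended ranges made explicit: the target is never a candidate, and the variable being tested is never in the conditioning set. Ties and the order of the second loop are arbitrary.

**Algorithm 1** $\overline{MMPC}(T,\mathcal D)$

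```
1: CPC = ∅
   % Phase I
2: while some X ∉ CPC ∪ {T} has MinAssoc(X;T|CPC) > 0 do
3:     add to CPC such an X with the largest MinAssoc(X;T|CPC)
   % Phase II
4: for each X ∈ CPC do
5:     if Ind(X;T|S) for some S ⊆ CPC \ {X} then delete X from CPC
6: return CPC
```

The subroutine terminates because each variable is added at most once and examined at Line 5 at most once. We write $\mathbf R_T$ for the set returned by an arbitrary fixed run with target $T$.

### 3.2. *MMPC*

The full algorithm (Algorithm 2 of TBA) computes $\mathbf R_T$, then computes $\mathbf R_X$ for each $X\in\mathbf R_T$, and returns

$$MMPC(T,\mathcal D)=\{X : X\in\mathbf R_T\text{ and }T\in\mathbf R_X\}.\tag{1}$$

We make the same three assumptions as TBA.

1. The distribution $P$ of the data is faithful to a DAG $\mathcal G$.
2. $Assoc(X;T\mid\mathbf S)$ is nonnegative, and it is zero exactly when the test $Ind(X;T\mid\mathbf S)$ returns true.
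3. The test $Ind(X;T\mid\mathbf S)$ returns true exactly when $Ind_P(X;T\mid\mathbf S)$ holds.

**Theorem 1** (TBA, Theorem 3). *Under Assumptions 1–3, $MMPC(T,\mathcal D)=\mathbf{PC}_T$ for every $T\in\mathcal V$.*

### 3.3. Example

The network in Fig. 2 of TBA has edges $T\to A$, $B\to A$, $A\to C$ and $B\to C$. The run with target $T$ wrongly keeps $C$. Our proof does not examine that run when deciding the pair $\{T,C\}$. Since $T$ is a non-descendant of $C$, it looks only at the run with target $C$. That run keeps the parents $A$ and $B$, and conditioning on them excludes $T$.

## 4. Related work

The closest work is Appendix A of TBA. Their Lemma 1 shows that $\mathbf{PC}_T\subseteq\mathbf R_T$, their Lemma 2 shows that every other member of $\mathbf R_T$ is a descendant of $T$, and a false positive surviving (1) then yields a directed cycle. Our analysis of the algorithm is a condensed, direct form of theirs. In particular, the observation that the parents are available for conditioning in Phase II is theirs.

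Peña, Björkegren and Tegnér (2005) and Peña et al. (2007) follow a similar two-stage plan for their own parents-and-children procedure. Aliferis et al. (2010) prove a whole family of such algorithms sound. They introduce an extended parents and children set, consisting of the variables that no subset of $\mathbf{PC}_T$ separates from $T$, and prove an asymmetry lemma for it.

Separating non-adjacent variables by parents is a standard idea (Verma & Pearl, 1990) and underlies the *PC* algorithm (Spirtes, Glymour & Scheines, 1993). The conclusion of our Lemma 1 is known as adjacency-faithfulness. Ramsey, Spirtes and Zhang (2006, Section 1) obtain it in the usual way, from the equivalence of entailment and $d$-separation.

The completeness half of that equivalence was proved by Geiger and Pearl (1988) with Gaussian distributions, and by Geiger, Verma and Pearl (1990) with discrete ones built from coins and parities. Meek (1995) gives another proof. These proofs refute an entailment by building a distribution on a small subgraph, and our coin is the one-edge case of that method. We have not seen it used in a correctness proof for *MMPC*, but we do not claim the construction as new.

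## 5. The original proof vs. the present proof

Table 1 lists what each proof needs.

**Table 1** Ingredients of the two proofs

| Step | TBA | This paper |
|---|---|---|
| Adjacent variables are never independent | Quoted (their Theorem 2) | One coin toss |
| Non-adjacent pairs are rejected | A lemma locating the false positives, applied to both runs, then a contradiction | One test in one run |
| $\mathbf{PC}_T$ does not depend on the faithful DAG chosen | Quoted beforehand | Follows from the theorem |

The main saving is in the first row. A proof of completeness must treat an arbitrary $d$-connecting path. It selects such a path, attaches a directed path from each collider to the conditioning set, shows that the resulting subgraph can be taken singly connected, constructs a distribution on it, and verifies that dependence passes through all the colliders (Geiger & Pearl, 1988, Appendix; Meek, 1995, Section 6.4). None of these steps appears here. Paths enter our proof only through the word "descendant".

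The saving in the second row is smaller. Both (1) and adjacency are symmetric, so we may choose which of the two runs to inspect and need no description of the false positives.

For the third row, let $P$ be faithful to both $\mathcal G$ and $\mathcal G'$. Run *MMPC* with exact tests, taking $Assoc$ to be the indicator of dependence. Theorem 1 identifies this one output with the parents and children of $T$ in each graph, so the two sets coincide.

## 6. Discussion and limitations

Some authors define faithfulness directly by $d$-separation. Lemma 1 is then immediate, since a path consisting of one edge cannot be blocked, and the proof of Theorem 1 is unchanged. The theorem is therefore covered under either definition, although the saving in the first row of Table 1 concerns the definition that TBA adopt.

Beyond the Markov Condition, the proof of Theorem 1 uses only the conclusion of Lemma 1. It thus also holds under adjacency-faithfulness alone, as TBA remark of their own proof in their Section 13.

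The proof uses two properties of $\overline{MMPC}$: a variable is left out only if some set separates it from the target, and every candidate faces the test at Line 5. It never uses the maximization at Line 3, so any order of admission will do.

Like the original, the result assumes correct tests. It makes no claim about finite-sample errors or about the hill-climbing phase of *MMHC*.

## 7. Conclusion

The correctness of *MMPC* follows directly from the definitions of the Markov Condition and faithfulness. A copied coin shows that every edge is kept, and the parents of one endpoint eliminate every non-edge.

## Appendix A: Proof of correctness

**Lemma 1.** *If $P$ is faithful to $\mathcal G$ and $X\to T$ is an edge of $\mathcal G$, then $Ind_P(X;T\mid\mathbf S)$ fails for every $\mathbf S\subseteq\mathcal V\setminus\{X,T\}$.*

**Proof:** Let $Q$ be the distribution in which $X$ is uniform on $\{0,1\}$, $T=X$, and all other variables equal 0. Then $\langle\mathcal G,Q\rangle$ satisfies the Markov Condition, because the non-descendants of $X$ are constant and every variable other than $X$ is a function of its parents. Under $Q$ the set $\mathbf S$ is constant, so $X$ and $T$, being the same fair coin, are dependent given $\mathbf S$. Hence $\mathcal G$ does not entail their independence given $\mathbf S$, and by faithfulness it fails in $P$. □

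**Theorem 1.** *Under Assumptions 1–3, $MMPC(T,\mathcal D)=\mathbf{PC}_T$ for every $T\in\mathcal V$.*

**Proof:** By (1), we must show that distinct variables $X$ and $T$ are adjacent if and only if $X\in\mathbf R_T$ and $T\in\mathbf R_X$.

Suppose they are adjacent. By Assumptions 2 and 3, Algorithm 1 leaves a variable out, at Line 2 or Line 5, only if it is independent of the target given some set. So Lemma 1 gives $X\in\mathbf R_T$ and $T\in\mathbf R_X$.

Suppose they are not adjacent. By acyclicity one is a non-descendant of the other, and by symmetry we may assume that $X$ is a non-descendant of $T$. The Markov Condition gives $Ind_P(X;T\mid\mathbf{Pa}_T)$. The first case gives $\mathbf{Pa}_T\subseteq\mathbf R_T$, and Phase II only deletes, so $\mathbf{Pa}_T\subseteq\mathbf{CPC}\setminus\{X\}$ throughout Phase II of the run with target $T$. Thus Line 5 deletes $X$ if it was ever added, and $X\notin\mathbf R_T$. □
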